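\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={440pt,620pt},centering]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\av}{av}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Optimal Bradley--Terry designs in closed form]{From paths to proper interval graphs: optimal designs for the Bradley--Terry model in closed form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Saturated locally $D$-optimal designs for the Bradley--Terry model are known to be represented by paths. We remove the assumption of saturation. Explicit polynomial inequalities attach a proper interval graph to each parameter value. Whenever consecutive alternatives have at most eleven common neighbors in this graph, it is the support of the optimal design, and the weights are given by a closed formula in $3\times3$ matrices. This solves the design problem on the whole parameter space for up to thirteen alternatives, and on explicit regions for any number of alternatives. Both eleven and thirteen are best possible.

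\vspace{5pt}
\noindent{\it Key words and phrases:} paired comparisons, optimal design, polynomial inequalities, effective resistance, proper interval graph
\end{abstract}

\maketitle

\section{Introduction}

Suppose that the strengths of $m$ alternatives are to be estimated from a series of duels, each of which reveals only its winner. The standard model for such data goes back to Zermelo \cite{Zer29} and to Bradley and Terry \cite{BT52}. The experimenter has to decide how often each pair should meet. A duel between very unequal opponents carries little information, so the best allocation depends on the strengths $\beta_1,\dots,\beta_m$, and it usually leaves out some pairs. The pairs that are used form a graph, and parameter space splits into regions according to this graph.

For the $D$-criterion, Gra{\ss}hoff and Schwabe \cite{GS08} found all regions for $m=3$. Kahle, R\"ottger and Schwabe \cite{KRS21} proved for every $m$ that an optimal design which is saturated, that is, uses only $m-1$ pairs, is a path, and they described the regions of the paths. They also treated $m=4$, up to the question whether a four-cycle can be optimal. In \cite{RKS22} the same authors rephrased the problem in terms of graph Laplacians. They showed that the optimal weights are rational functions of the $e^{\beta_i}$ if the graph is chordal, and they conjectured that it always is \cite[Theorem~13, Conjecture~14]{RKS22}. That result takes the graph as an input. To our knowledge, the full list of optimal graphs has not been determined for any $m\ge4$.

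In this paper we read the graph off the parameters. Let $\beta_1\le\dots\le\beta_m$. For $i<j$ we define an explicit quantity $\Phi_{ij}$ which measures how crowded the interval between $\beta_i$ and $\beta_j$ is. The rule is that $i$ and $j$ should be compared if and only if $\Phi_{ij}<1$. Our main result (Theorems~\ref{t:main} and~\ref{t:regions}) says that, for every $m$, this rule is correct as long as it gives no two consecutive alternatives more than eleven common opponents. The paths of \cite{KRS21} are the case of no common opponents. For $m\le13$ the condition always holds, so we obtain the optimal design at every parameter, and the optimal graphs are exactly the connected proper interval graphs (Corollary~\ref{c:thirteen}). This answers the four-cycle question and proves the conjecture of \cite{RKS22} for $m\le13$. An example with fourteen alternatives shows that this range cannot be extended.

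Section~\ref{s:setup} recalls the model and its translation into electrical networks. In Section~\ref{s:weights} we construct weights which satisfy all optimality conditions, for every $m$ and $\beta$, except that some of them might be negative. Section~\ref{s:positive} proves their positivity, which is the main difficulty. The optimality regions follow in Section~\ref{s:regions}, and Section~\ref{s:explicit} treats four and fourteen alternatives. Section~\ref{s:discussion} discusses efficiency in the cases that remain open.

\section{General setup}\label{s:setup}

Alternative $i$ has a preference value $\pi_i=e^{\beta_i}$ and beats $j$ with probability $\pi_i/(\pi_i+\pi_j)$. Only differences of the $\beta_i$ matter. After relabeling we assume throughout that
\[
\beta_1\le\beta_2\le\dots\le\beta_m .
\]
We write $[i,j]=\{i,\dots,j\}$, $[m]=[1,m]$ and $x_+=\max(x,0)$. With $d(x)=2+2\cosh x$, put
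\[
d_{ij}=d(\beta_i-\beta_j)\quad(i\ne j),\qquad d_{ii}=0 .
\]
The \emph{intensity} of a pair is $\lambda_{ij}=1/d_{ij}$. A \emph{design} $\xi$ consists of weights $w_{ij}\ge0$, $i<j$, with sum one. Its \emph{graph} has the pairs of positive weight as edges. Let
\begin{equation}\label{eq:laplacian}
L=\sum_{i<j}c_{ij}(e_i-e_j)(e_i-e_j)^T,\qquad c_{ij}=(m-1)\lambda_{ij}w_{ij},
\end{equation}
where $e_i$ are the unit vectors of $\RR^m$. The information matrix $M(\xi,\beta)$ is $L/(m-1)$ without its last row and column. A design is \emph{locally $D$-optimal}, or just \emph{optimal}, if it maximizes $\log\det M(\xi,\beta)$. It is unique, since $\log\det$ is strictly concave and $M$ determines the weights.

\begin{defn}
A \emph{signed network} is a positive semidefinite matrix $L$ whose kernel consists of the constant vectors. Its \emph{conductances} are $c_{ij}=-L_{ij}$ for $i\ne j$, and its \emph{resistances} are $R_{ij}=(e_i-e_j)^TL^\dagger(e_i-e_j)$, where $L^\dagger$ is the pseudoinverse. It is a \emph{network} if all conductances are nonnegative.
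\end{defn}

The equivalence theorem \cite{Sil80} takes the following form, see \cite[Corollary~12]{RKS22}. For the use of resistances in the theory of block designs, see \cite{BC11}.

\begin{thm}[Kiefer--Wolfowitz]\label{t:KW}
A design with connected graph is optimal if and only if the network \eqref{eq:laplacian} satisfies $R_{ij}\le d_{ij}$ for all pairs. In this case $R_{ij}=d_{ij}$ whenever $w_{ij}>0$.
\end{thm}

We use some standard facts about a signed network $L$ on $[m]$, compare \cite{DB13}. First, $\sum_{i<j}c_{ij}R_{ij}=\operatorname{tr}(LL^\dagger)=m-1$. Second, $u^TRu=-2u^TL^\dagger u<0$ for every nonzero $u$ with sum zero, and $R$ determines $L$. Third, the Schur complement of $L$ onto a nonempty set $I$, called the \emph{reduction} to $I$, is a signed network with the same resistances on $I$. Let $O$ be the complement of $I$, let $G=(L_{OO})^{-1}$, and let $P=-GL_{OI}$. The rows of $P$ have sum one, and the reduction has conductances
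\begin{equation}\label{eq:kron}
c_{ij}+\sum_{l\in O}c_{jl}P_{li}.
\end{equation}
If $L$ is a network, then $G$ and $P$ have nonnegative entries and the reduction is a network. Finally, put $G_{lk}=0$ for $k\in I$. For each $l\in O$ there is a constant $\gamma_l$ with
\begin{equation}\label{eq:green}
R_{lk}-\sum_{r\in I}P_{lr}R_{rk}=\gamma_l-2G_{lk}\qquad\text{for all }k .
\end{equation}
Indeed, if $u=e_l-\sum_rP_{lr}e_r$, then $L$ maps both $(G_{lk})_k$ and $-\frac12Ru$ to $u$. By the second fact, the equations \eqref{eq:green} for $k\in I$, together with $\sum_rP_{lr}=1$, determine the $P_{lr}$ and $\gamma_l$.

\section{Staircase graphs and explicit weights}\label{s:weights}

\begin{defn}
A \emph{staircase graph} is a connected graph on $[m]$ in which $[i,j]$ is a clique for every edge $(i,j)$ with $i<j$.
\end{defn}

Up to isomorphism, the staircase graphs are the connected proper interval graphs \cite{LO93}. They are chordal, and their number is the Catalan number $\frac1m\binom{2m-2}{m-1}$. The only tree among them is the path $(1,2),\dots,(m-1,m)$.

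\begin{defn}
For $i<j$ put $q_k=2\sinh\frac{\beta_k-\beta_i}2\sinh\frac{\beta_j-\beta_k}2$ and
\[
\Phi_{ij}=\cosh\frac{\beta_j-\beta_i}{2}\sum_{i<k<j}q_k+\sum_{i<k<l<j}q_kq_l\sinh^2\frac{\beta_l-\beta_k}{2}.
\]
Let $H(\beta)$ be the graph on $[m]$ whose edges are the pairs with $\Phi_{ij}<1$.
\end{defn}

We have $\Phi_{i,i+1}=0$, and $\Phi_{ij}$ does not decrease when $[i,j]$ is enlarged. Hence $H(\beta)$ is a staircase graph. With $r_k=(\pi_k-\pi_i)(\pi_j-\pi_k)/\pi_k$, the condition $\Phi_{ij}<1$ reads
\begin{equation}\label{eq:poly}
4(\pi_i+\pi_j)\sum_{i<k<j}r_k+\sum_{i<k<l<j}r_kr_l\frac{(\pi_k-\pi_l)^2}{\pi_k\pi_l}<16\pi_i\pi_j ,
\end{equation}
which is a polynomial inequality after clearing denominators.

The weights are built from $3\times3$ matrices. Let $v(x)=(1,e^x,e^{-x})^T$. For $I\subseteq[m]$ put
\[
T_I=\sum_{r\in I}v(\beta_r)v(\beta_r)^T-\begin{pmatrix}0&0&0\\0&0&4\\0&4&0\end{pmatrix},\qquad K_I(x,y)=v(x)^TT_I^{-1}v(y),
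\]
the latter if $T_I$ is invertible. We abbreviate $K_I(\beta_k,\beta_l)$ to $K_I(k,l)$. Let $L_I$ be the matrix $\frac12(\delta_{kl}-K_I(k,l))_{k,l\in I}$, padded with zeros to size $m\times m$.

\begin{lemma}\label{l:kernel}
Let $T_I$ be invertible and $l\notin I$. Then $\sum_{r\in I}K_I(l,r)=1$, and for some constant $\gamma_I(l)$,
\begin{equation}\label{eq:kriging}
d_{lk}-\sum_{r\in I}K_I(l,r)d_{rk}=\gamma_I(l)-\begin{cases}0,&k\in I,\\4K_I(l,k)+4\delta_{lk},&k\notin I.\end{cases}
\end{equation}
If $K_I(l,r)\ge0$ for all $r\in I$, then $K_I(\beta_l,\cdot)$ is nondecreasing when $l>\max I$ and nonincreasing when $l<\min I$.
\end{lemma}

\begin{proof}
For $f,g$ in the span of $1,e^x,e^{-x}$ the function $f'g'-f''g''$ is constant, and $T_I$ is the Gram matrix of the form
\[
\langle f,g\rangle=\sum_{r\in I}f(\beta_r)g(\beta_r)+2(f'g'-f''g'').
\]
So $g=K_I(\beta_l,\cdot)$ satisfies $\langle f,g\rangle=f(\beta_l)$ for all such $f$. The choice $f=1$ gives the first claim. Now take $f=d(\cdot-x)$ and evaluate the derivatives at $x$. As $g-g''$ is constant, we get
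\[
d(\beta_l-x)-\sum_{r\in I}K_I(l,r)\,d(\beta_r-x)=-4g''(x)=\gamma_I(l)-4g(x).
\]
Setting $x=\beta_k$ gives \eqref{eq:kriging}. Differentiating gives $2g'(x)=\sum_rK_I(l,r)(\sinh(x-\beta_r)-\sinh(x-\beta_l))$, which proves the last claim.
\end{proof}

The equations \eqref{eq:kriging} for $k\in I$ have the form of the ordinary kriging equations of spatial statistics \cite{Cre93}.

\begin{lemma}\label{l:edge}
If $I=[i,j]$, $i\le j$, is a clique of $H(\beta)$, then $\det T_I<0$. For any $i<j$ and $[i+1,j-1]\subseteq I\subseteq[i,j]$ with $T_I$ invertible,
\[
K_I(i,j)=\frac{16(1-\Phi_{ij})}{-\det T_I}.
\]
\end{lemma}

\begin{proof}
Translating $\beta$ changes neither $\det T_I$ nor $K_I(k,l)$. So let $\beta_i=-s$, $\beta_j=s$, $h=\sinh s$ and $C=\cosh s$. We pass to the basis $1$, $z=\sinh x$, $q=C-\cosh x$, by a matrix of determinant $-\frac12$. Write $z_r=z(\beta_r)$, and note that $q(\beta_r)=q_r$ and $h^2-z^2=q(2C-q)$. With sums over $I$, the Gram matrix becomes
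\begin{equation}\label{eq:gram}
\widetilde T=\begin{pmatrix}|I|&\sum z_r&\sum q_r\\ \sum z_r&\sum z_r^2+2&\sum z_rq_r\\ \sum q_r&\sum z_rq_r&\sum q_r^2-2\end{pmatrix}.
\end{equation}
The upper left $2\times2$ block is positive definite. If $I$ is a clique, then $\sum q_r^2\le C\sum q_r<1$, so the last diagonal entry is negative and $\det\widetilde T<0$.

For the second claim, expanding the adjugate gives
\begin{align*}
-(1,-h,0)\adj(\widetilde T)(1,h,0)^T&=\Big(2-\sum q_r^2\Big)\Big(2-\sum(h^2-z_r^2)\Big)-\sum q_r(h-z_r)\sum q_r(h+z_r)\\
&=4-4C\sum q_r+\sum_{k<l}q_kq_l\big(q_k(2C-q_l)+q_l(2C-q_k)-2h^2+2z_kz_l\big).
\end{align*}
The last bracket equals $2-2\cosh(\beta_l-\beta_k)$, so the total is $4(1-\Phi_{ij})$. Now use $\det T_I=4\det\widetilde T$.
\end{proof}

If $I$ and $I\cup\{k\}$, $k\notin I$, are intervals and cliques of $H(\beta)$, then the Sherman--Morrison formula and Lemma~\ref{l:edge} give
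\begin{equation}\label{eq:SM}
K_{I\cup\{k\}}(x,y)=K_I(x,y)-\frac{K_I(x,\beta_k)K_I(\beta_k,y)}{1+K_I(k,k)},\qquad 1+K_I(k,k)=\frac{\det T_{I\cup\{k\}}}{\det T_I}>0 .
\end{equation}

\begin{lemma}\label{l:signs}
Let $S=[a,m-1]$ be the set of neighbors of $m$ in $H(\beta)$. Then $K_S(m,k)>0$ for $k\in S$, and $K_S(m,k)\le0$ for $k<a$.
\end{lemma}

\begin{proof}
We show by induction on $j-i$ that, for each edge $(i,j)$, the function $K_{[i,j-1]}(\beta_j,\cdot)$ is nondecreasing and $K_{[i+1,j]}(\beta_i,\cdot)$ is nonincreasing. For $j=i+1$ this follows from Lemma~\ref{l:kernel}. Otherwise let $I=[i+1,j-1]$. By induction $K_I(\beta_j,\cdot)$ is nondecreasing and $K_I(\beta_i,\cdot)$ is nonincreasing, and $K_I(i,j)>0$ by Lemma~\ref{l:edge}. So \eqref{eq:SM} with $k=i$ and with $k=j$ completes the induction.

In particular $K_S(\beta_m,\cdot)$ is nondecreasing. By Lemma~\ref{l:edge}, $K_S(m,a)>0$, and $K_S(m,a-1)\le0$ if $a>1$.
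\end{proof}

Let $J_1,\dots,J_n$ be the maximal cliques of $H(\beta)$ from left to right, and define
\begin{equation}\label{eq:weights}
L(\beta)=\sum_{r=1}^nL_{J_r}-\sum_{r=1}^{n-1}L_{J_r\cap J_{r+1}},\qquad w_{ij}(\beta)=-\frac{d_{ij}\,L(\beta)_{ij}}{m-1}.
\end{equation}
These weights vanish outside $H(\beta)$. The pattern of cliques minus separators is borrowed from decomposable Gaussian models \cite[Section~5.3]{Lau96}. The corresponding completion problem for resistances on a given chordal graph is solved in \cite{HES22,ACGR26}. What is special about $H(\beta)$ is that the inequalities of Theorem~\ref{t:KW} also hold on all its non-edges.

\begin{thm}\label{t:dual}
For all $m$ and $\beta$, the matrix $L(\beta)$ is a signed network with $R_{ij}\le d_{ij}$ for all pairs and with equality on the edges of $H(\beta)$. The weights $w_{ij}(\beta)$ have sum one. If they are nonnegative, they form the optimal design.
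\end{thm}

\begin{proof}
We prove the first statement by induction, starting from the zero matrix for $m=1$. Let $L'$ be the matrix \eqref{eq:weights} for the first $m-1$ alternatives, padded with zeros. With $S$ as in Lemma~\ref{l:signs}, put $p=\sum_{r\in S}K_S(m,r)e_r$ and $\theta=2+2K_S(m,m)>0$. For $0<\mu\le1$ let
\begin{equation}\label{eq:path}
L^\mu=L'+\frac\mu\theta(e_m-p)(e_m-p)^T .
\end{equation}
By \eqref{eq:SM}, $L^1=L'+L_{S\cup\{m\}}-L_S=L(\beta)$. Since $p$ has sum one, $L^\mu$ is a signed network. Its reduction to $[m-1]$ is $L'$, so the resistances on $[m-1]$ are those of $L'$. Splitting $e_m-e_k=(e_m-p)+(p-e_k)$ gives
\[
R_{mk}=\frac\theta\mu+\sum_{r\in S}p_rR_{rk}-\frac12\sum_{r,r'\in S}p_rp_{r'}d_{rr'}\qquad(k<m).
\]
Take \eqref{eq:kriging} with $I=S$ and $l=m$, average it over $k\in S$ with weights $p_k$, and add the equation for $k=m$. This yields $\gamma_S(m)=\theta-\frac12\sum p_rp_{r'}d_{rr'}$. As $p\ge0$, the induction hypothesis, \eqref{eq:kriging} and Lemma~\ref{l:signs} give
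\begin{equation}\label{eq:Rmu}
R_{mk}-\theta\Big(\frac1\mu-1\Big)=\gamma_S(m)+\sum_{r\in S}p_rR_{rk}\le\gamma_S(m)+\sum_{r\in S}p_rd_{rk}\le d_{mk},
\end{equation}
with equality for $k\in S$. The case $\mu=1$ is the first statement. It implies $\sum c_{ij}d_{ij}=\sum c_{ij}R_{ij}=m-1$, so the weights have sum one. Theorem~\ref{t:KW} finishes the proof.
\end{proof}

\section{Positivity of the weights}\label{s:positive}

We show that it takes at least twelve further alternatives to push the conductance of an edge of $H(\beta)$ down to zero. Lemma~\ref{l:twelve} is the required inequality for an edge between consecutive alternatives of strengths $-s$ and $s$. Lemma~\ref{l:reduce} transforms a general edge into this situation.

\subsection{An inequality for points on a hyperbola}

\begin{lemma}\label{l:twelve}
Let $s\ge0$, $C=\cosh s$ and $\tau=\tanh s$. Let $A,B$ be disjoint finite sets, and let $X_k\le-s$ for $k\in A$ and $X_k\ge s$ for $k\in B$. Assume that $\tau|\sinh X_k|\le C$ for all $k$ and that $\max|X_k|$ is attained in $A$. Put $\eta_k=\cosh X_k-C$ and
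\[
\kappa_{kl}=1+\frac{\sinh X_k\sinh X_l}{C^2}-\eta_k\eta_l,\qquad N_{kl}=(\kappa_{kl})_+-(C+\tau\sinh X_k)(C-\tau\sinh X_l).
\]
If a nonzero vector $Q\ge0$ satisfies $(2\,\Id+N)Q\le0$ entrywise, then $|A|+|B|\ge12$.
\end{lemma}

\begin{proof}
Suppose that $|A|+|B|\le11$. Put $x_k=|X_k|-s$ and $x_*=\max x_k$. For $0\le x\le x_*$ we use the functions
\begin{gather*}
a=2\sinh\tfrac x2,\qquad b=2\sinh(\tfrac x2+s),\qquad\eta=\cosh(s+x)-C,\qquad t=\sqrt{Cab}=\sqrt{2C\eta},\\
\zeta=\frac{\sinh(s+x)}C=\sinh x+\tau\cosh x,\qquad\varphi=C^2(1-\tau\zeta),\qquad\psi=1+\tau\zeta .
\end{gather*}
They inherit the subscripts and primes of their argument. Since $\zeta-\tau\ge a$ and $\varphi=1-C^2\tau(\zeta-\tau)$, we have $0\le\varphi\le1-\tau a$. Also $b/C=a+2\tau\cosh\frac x2\le a+2\tau+\tau a^2/4$ and $\zeta^2\ge\tau^2+t^2/C^2$. Hence
\begin{equation}\label{eq:elementary}
\varphi b/C\le a+2\tau,\qquad\varphi\psi\le1+\tau^2-\tau^2t^2 .
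\end{equation}

\emph{Step 1: Rescaling.} Without the positive part, $N_{kl}$ would equal
\[
(\sinh X_k+\sinh s)(\sinh X_l-\sinh s)-\eta_k\eta_l=4\sinh\frac{X_k+s}2\,\sinh\frac{X_l-s}2\,\cosh\Big(\frac{X_l-X_k}2+s\Big).
\]
If $k,l$ are both in $A$ or both in $B$, this is nonnegative, so $\kappa_{kl}\ge0$ and the formula gives $N_{kl}$. For points $x,x'$ on opposite sides put $y=(x+x')/2$ and $\kappa=1-\zeta\zeta'-\eta\eta'$. The formula then says
\begin{equation}\label{eq:cross}
aa'\cosh(y+2s)=\varphi\varphi'/C^2-\kappa,\qquad bb'\cosh y=C^2\psi\psi'-\kappa .
\end{equation}
If $x=0$, then $\kappa=1-\tau\zeta'\ge0$. So a point $k\in A$ with $x_k=0$ has a zero row in $N$, which forces $Q_k=0$, and a point $l\in B$ with $x_l=0$ has a zero column. We delete all such points. What remains of $Q$ is nonzero, because $NQ\ne0$. Thus we may assume that all $x_k>0$. Define
\[
E^+=\min\Big\{\frac{\cosh(y+2s)}{C^2},\frac{\varphi\varphi'}{C^4aa'}\Big\},\qquad E^-=\min\Big\{\cosh y,\frac{C^2\psi\psi'}{bb'}\Big\}.
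\]
In both minima the first entry applies when $\kappa\ge0$ and the second when $\kappa\le0$. For $k\in A$ and $l\in B$ we have $N_{kl}=-C^2a_ka_lE^+_{kl}$ and $N_{lk}=-b_kb_lE^-_{kl}$. Put $u_k=b_kQ_k$ on $A$ and $u_l=Ca_lQ_l$ on $B$. Dividing the rows of the system by $Ca_k$ and $b_l$, respectively, gives
\begin{align}
\frac{2u_k}{t_k^2}+\frac1C\sum_{r\in A}\cosh\Big(\frac{x_k-x_r}2+s\Big)u_r&\le\sum_{l\in B}E^+_{kl}u_l&&(k\in A),\label{eq:rowA}\\
\frac{2u_l}{t_l^2}+\frac1C\sum_{r\in B}\cosh\Big(\frac{x_r-x_l}2+s\Big)u_r&\le\sum_{k\in A}E^-_{kl}u_k&&(l\in B).\label{eq:rowB}
\end{align}
In particular, both $u_A=\sum_{k\in A}u_k$ and $u_B=\sum_{l\in B}u_l$ are positive.

Among all real pairs $0\le x\le x'\le x_*$ with $\kappa\ge0$, let $(x_0,x_0')$ maximize $y$, with value $y_0$. Then
\[
E^+_{kl}\le E_0^+:=\cosh(y_0+2s)/C^2,\qquad E^-_{kl}\le E_0^-:=\cosh y_0 .
\]
This is clear if $\kappa\ge0$. If $\kappa<0$, decrease $x$ until $\kappa=0$. The second entries of the minima do not decrease on the way. Indeed, $\varphi/a$ is nonincreasing in $x$, and so is $\psi/b$, because
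\[
\frac{d}{dx}\log\psi=\frac{\tau\zeta}{1+\tau\zeta}\coth(s+x)\le\frac12\coth\Big(s+\frac x2\Big)=\frac d{dx}\log b .
\]
(The value $x=0$ is reached only if $\varphi'=0$, and then $E^+=0$ and $s>0$.) We put
\[
\Gamma=\sqrt{E_0^+E_0^-}=\sqrt{1+\sinh^2(s+y_0)/C^2}.
\]

\emph{Step 2: Averaging.} We claim that if $\Gamma<2$, then
\begin{equation}\label{eq:delta}
\delta_0:=\frac2{\sqrt{|A||B|}}\le\frac{(\Gamma-1)(1+\tau^2)}{\Gamma+\tau^2}.
\end{equation}
Let $\av$ be the average over $A\times B$ with weights $u_ku_l/(u_Au_B)$. Multiply \eqref{eq:rowA} by $u_k$ and sum over $k$. Using $\cosh(s+x)+\cosh(s-x)\ge2C$ and the Cauchy--Schwarz inequality, and treating \eqref{eq:rowB} in the same way, we find
\[
1+\frac2{|A|}\Big(\av\frac1{t_k}\Big)^2\le\frac{u_B}{u_A}\av E^+,\qquad1+\frac2{|B|}\Big(\av\frac1{t_l}\Big)^2\le\frac{u_A}{u_B}\av E^- .
\]
Let $g=\sqrt{E^+E^-}\in[0,\Gamma]$. We multiply the two inequalities and apply Cauchy--Schwarz again. Since $\alpha+\alpha'\le1+\alpha\alpha'$ for $\alpha,\alpha'\in[0,1]$, we obtain
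\[
1+\delta_0\av\frac1{t_kt_l}\le\sqrt{\av E^+\av E^-}\le\frac\Gamma2\av\Big(\frac{E^+}{E_0^+}+\frac{E^-}{E_0^-}\Big)\le\av\Big(\frac\Gamma2+\frac{g^2}{2\Gamma}\Big).
\]
By \eqref{eq:elementary}, $g\,tt'\le\sqrt{\varphi\psi\varphi'\psi'}\le1+\tau^2-\tau^2tt'$, that is, $1/(tt')\ge(g+\tau^2)/(1+\tau^2)$. So the convex function
\[
g\mapsto\frac\Gamma2+\frac{g^2}{2\Gamma}-1-\delta_0\frac{g+\tau^2}{1+\tau^2}
\]
is nonnegative somewhere on $[0,\Gamma]$. It is negative at $0$, hence nonnegative at $\Gamma$. This is \eqref{eq:delta}.

\emph{Step 3: The farthest point.} We claim that $\zeta_0'\le11/4$, and that $\zeta_0'<2$ if $|B|\le7$. Let $\delta=2/|B|$, and put
\[
\Sigma_0=\sum_{l\in B}\varphi_lQ_l,\qquad\Sigma_1=\sum_{l\in B}a_l\varphi_lQ_l,\qquad Y=Cu_A\cosh y_0 .
\]
At a point $k\in A$ with $x_k=x_*$, the left side of \eqref{eq:rowA} is at least $u_A$. Bounding $E^+$ by its second entry gives
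\begin{equation}\label{eq:far}
0<Cu_Aa_*\le(1-\tau\zeta_*)\Sigma_0 .
\end{equation}
From \eqref{eq:rowB} we get $2CQ_l/b_l\le Y-\Sigma_1$. By \eqref{eq:elementary} this implies $2\varphi_lQ_l\le(a_l+2\tau)(Y-\Sigma_1)$. Multiplying by $\varphi_lQ_l$ and summing yields
\[
\delta\Sigma_0^2\le(\Sigma_1+2\tau\Sigma_0)(Y-\Sigma_1)\le(Y+2\tau\Sigma_0)^2/4 .
\]
Thus $2(\sqrt\delta-\tau)\Sigma_0\le Y$, and \eqref{eq:far} gives $2(\sqrt\delta-\tau)a_*\le(1-\tau\zeta_*)\cosh y_0$.

Assume now that $\zeta_0'\ge\max(2,\delta^{-1/2})$. Then $\sqrt\delta-\tau\ge\sqrt\delta(1-\tau\zeta_*)>0$, and therefore
\[
2\sqrt\delta\,a_0'\le2\sqrt\delta\,a_*\le\cosh y_0 .
\]
Since $\kappa\ge0$ at $(x_0,x_0')$, we have $\zeta_0\le1/\zeta_0'\le\frac12$. Hence $\tau\le\frac12$ and $a_0\le\frac12-\tau$. By \eqref{eq:cross}, $a_0a_0'\cosh y_0\le1-\tau\zeta_0'\le1-2\tau$. The identity $4\cosh^2y=4+a^2+a'^2+2aa'\cosh y$ now gives
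\[
\Big(4\delta-\frac14\Big)a_0'^2\le1+\frac{1-2\tau}{16}+\frac{1-2\tau}2=\frac{25-18\tau}{16}.
\]
Moreover, $\cosh(x-\log3)\ge1$ means $4\sinh x\le5\cosh x-3$, and so $\zeta\le\frac12+\tau+\frac18(5+4\tau)a^2$.

If $|B|\le7$ and $\zeta_0'\ge2$, this applies with $\delta\ge2/7$. We get $a_0'^2\le(7-5\tau)/4$ and $\zeta_0'\le(51+35\tau-20\tau^2)/32<2$, a contradiction. In general $\delta\ge1/5$. If $\zeta_0'\ge\sqrt5$, we get $a_0'^2\le3-2\tau$ and $\zeta_0'\le(19+10\tau-8\tau^2)/8\le11/4$. This proves the claim.

\emph{Step 4: Conclusion.} Let $Z=\max(1,\zeta_0')$. From $\zeta_0\le\zeta_0'$ and $\zeta_0\zeta_0'\le1$ we get $\tau\le\zeta_0\le1/Z$. With $\varepsilon=C^{-2}\le1$,
\[
2(\Gamma^2-1)=\sqrt{(\zeta_0^2+\varepsilon)(\zeta_0'^2+\varepsilon)}-\varepsilon+\zeta_0\zeta_0' .
\]
The right side is nondecreasing in each of $\varepsilon$, $\zeta_0$ and $\zeta_0'$, so $\Gamma^2\le1+\frac12(Z+1/Z)$. The right side of \eqref{eq:delta} is nondecreasing in $\Gamma\ge1$ and in $\tau^2$. This gives the following upper bounds.
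\[
\begin{array}{c|cccc}
Z&[1,\sqrt2]&[\sqrt2,\sqrt3]&[\sqrt3,2]&(2,11/4]\\ \hline
\tau^2&1&1/2&1/3&1/4\\
\Gamma&1.44&1.47&1.5&1.6\\
\delta_0&22/61&141/394&4/11&15/37
\end{array}
\]
The first three columns contradict $\delta_0\ge2/\sqrt{30}>0.365$. In the last column $|B|\ge8$ by Step~3, so $\delta_0\ge2/\sqrt{24}>0.408>15/37$, again a contradiction.
\end{proof}

\subsection{Edges of zero conductance}

\begin{lemma}\label{l:reduce}
Let $(i,j)$ be an edge of $H(\beta)$, let $I=[i,j]$, and let $O\subseteq[m]\setminus I$. Consider a network on $I\cup O$ and numbers $\varepsilon_k\ge0$, vanishing on $I$, such that
\[
R_{kl}\le d_{kl}+\varepsilon_k+\varepsilon_l\quad\text{for }k\ne l,\qquad\text{with equality if }k\in I .
\]
If $c_{ij}=0$, then $|O|\ge12$.
\end{lemma}

\begin{proof}
Write $K=K_I$. Comparing \eqref{eq:green} with \eqref{eq:kriging} for $k\in I$ shows that $P_{lr}=K(l,r)$ and $\gamma_l=\gamma_I(l)+\varepsilon_l$. Comparing them for $k\in O$ then gives $G_{lk}\ge2K(l,k)+2\delta_{lk}$. As $P\ge0$, the monotonicity in Lemma~\ref{l:kernel} shows that $K(l,l)\ge\max(K(l,i),K(l,j))>0$ for $l\in O$. As $G\ge0$, we conclude that $G_{lk}\ge2K(l,k)_++2\delta_{lk}$.

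The reduction to $I$ has resistances $d$. So does $L_I$, by Theorem~\ref{t:dual} for the alternatives in $I$, and hence the two agree. Put $\nu_l=2c_{jl}$ for $l\in O$. Then \eqref{eq:kron}, Lemma~\ref{l:edge} and the definition of $P$ give
\[
\sum_{l\in O}K(i,l)\nu_l=K(i,j)>0,\qquad\nu_k+\sum_{l\in O}K(k,l)_+\nu_l\le K(k,j)\quad(k\in O).
\]
Therefore $\nu\ge0$ is nonzero and
\begin{equation}\label{eq:system}
(\Id+N[K])\nu\le0,\qquad\text{where }N[K]_{kl}=K(k,l)_+-\frac{K(k,j)K(i,l)}{K(i,j)}.
\end{equation}
We bring this system into the form of Lemma~\ref{l:twelve} by two changes, neither of which increases an entry.

\emph{Changing the kernel.} Use the coordinates of \eqref{eq:gram}, with sums over $I$. Put $\chi=1/(2-\sum q_r^2)>0$ and $\sigma=(\sum q_r,\sum z_rq_r)^T$. Let $U$ be the upper left $2\times2$ block of $\widetilde T$ plus $\chi\sigma\sigma^T$. It is positive definite, and block inversion gives
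\[
K(k,l)=F_k^TU^{-1}F_l-\chi q_kq_l,\qquad F_k=\binom{\omega_k}{\hat z_k}:=\binom1{z_k}+\chi q_k\sigma .
\]
Here $F_i=(1,-h)^T$ and $F_j=(1,h)^T$. Define $\rho>0$ by
\[
2\rho^2=K(i,j)\det U=U_{22}-h^2U_{11}=2-\sum(h^2-z_r^2)-\chi\sum q_r(h-z_r)\sum q_r(h+z_r).
\]
On $I$ we have $q_r\ge0$ and $h^2-z_r^2\ge q_r^2$. Hence $2\chi\rho^2\le1$ and $\rho\le1$. Moreover,
\[
U=\diag(0,2\rho^2)+n_iF_iF_i^T+n_jF_jF_j^T\qquad\text{with }n_i,n_j\ge1 .
\]
For $h=0$ take $n_i=n_j=|I|/2$. For $h>0$ take $2hn_j=\sum(h+z_r)+\chi\sum q_r\sum q_r(h+z_r)$, and define $n_i$ in the same way with $-z_r$ in place of $z_r$.

Replacing $n_i$ and $n_j$ by $1$ turns $U$ into $U_0=\diag(2,2h^2+2\rho^2)$. Let $K_0(k,l)=F_k^TU_0^{-1}F_l-\chi q_kq_l$. From $U_0^{-1}-U^{-1}=U_0^{-1}(U-U_0)U^{-1}$ we get
\[
K_0(k,l)-K(k,l)=\sum_{r\in\{i,j\}}(n_r-1)K_0(k,r)K(r,l).
\]
The kernel $K_0$ is positive on $\{i,j\}^2$, and $K(r,l)\ge0$ for $l\in O$. So $K_0(k,l)\ge K(k,l)$ for $l\in O$, first when $k\in\{i,j\}$ and then when $k\in O$. On the other hand,
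\[
K(k,l)-\frac{K(k,j)K(i,l)}{K(i,j)}=\frac{\det(F_k,F_i)\det(F_l,F_j)}{2\rho^2}-\chi q_kq_l ,
\]
and the same formula holds for $K_0$, since also $K_0(i,j)\det U_0=2\rho^2$. The entry $N[K]_{kl}$ is this expression plus $(-K(k,l))_+$. Thus $N[K_0]\le N[K]$ entrywise.

\emph{Moving the points onto a hyperbola.} For $k\in O$ we have $q_k\le0$, so $\omega_k\le1$, and $\omega_k=K_0(k,i)+K_0(k,j)>0$. Define $\tilde s$, $X_k$ and $\tilde\eta_k$ by
\[
\sinh\tilde s=\frac h\rho,\qquad\sinh X_k=\frac{\hat z_k}{\rho\,\omega_k},\qquad\tilde\eta_k=\frac{\sqrt{2\chi}\,|q_k|}{\omega_k}.
\]
Then $\tilde s\ge s$, $X_i=-\tilde s$, $X_j=\tilde s$, and for $k,l\in O\cup\{i,j\}$,
\[
\frac{2K_0(k,l)}{\omega_k\omega_l}=1+\frac{\sinh X_k\sinh X_l}{\cosh^2\tilde s}-\tilde\eta_k\tilde\eta_l .
\]
In particular, $K_0(k,i),K_0(k,j)\ge0$ says that $\tanh\tilde s\,|\sinh X_k|\le\cosh\tilde s$. For $k>j$ we have $\hat z_k-h\omega_k=z_k-h+\chi|q_k|\sum q_r(h-z_r)$, and therefore
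\[
\sinh X_k-\sinh\tilde s\ge\frac{z_k-h}{\rho\,\omega_k}\ge z_k-h\ge0 .
\]
So $X_k\ge\tilde s$ and $X_k\ge\beta_k$. Using $|q_k|=(z_k-h)\tanh\frac{\beta_k+s}2$ and $\sqrt{2\chi}\le1/\rho$, we find
\[
0\le\tilde\eta_k\le(\sinh X_k-\sinh\tilde s)\tanh\frac{X_k+\tilde s}2=\cosh X_k-\cosh\tilde s .
\]
Symmetrically, for $k<i$ we have $X_k\le-\tilde s$ and the same bound $\tilde\eta_k\le\cosh X_k-\cosh\tilde s$.

Let $A=\{k\in O:k<i\}$ and $B=\{k\in O:k>j\}$. The hypotheses are invariant under the reflection $\beta\mapsto-\beta$, which exchanges $A$ and $B$ and changes the signs of the $X_k$. So we may assume that $\max_O|X_k|$ is attained in $A$. Let $N$ be the matrix of Lemma~\ref{l:twelve} for $\tilde s$ and the $X_k$. We have shown that $\omega_k\omega_lN_{kl}\le2N[K_0]_{kl}\le2N[K]_{kl}$. By \eqref{eq:system}, the vector $Q_k=\omega_k\nu_k$ satisfies $2Q_k/\omega_k^2+(NQ)_k\le0$. As $\omega_k\le1$, Lemma~\ref{l:twelve} gives $|O|\ge12$.
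\end{proof}

\begin{defn}
A staircase graph is \emph{narrow} if, for each $i$, the vertices $i$ and $i+1$ have at most eleven common neighbors.
\end{defn}

Every staircase graph with maximum degree at most twelve is narrow.

\begin{thm}\label{t:main}
Let $m\ge2$ be arbitrary. If $H(\beta)$ is narrow, then it is the graph of the locally $D$-optimal design, and the optimal weights are given by \eqref{eq:weights}.
\end{thm}

\begin{proof}
By Theorem~\ref{t:dual} it suffices to show that $L(\beta)$ has positive conductance on every edge of $H(\beta)$. By induction this holds for $L'$ in \eqref{eq:path}. In $L^\mu$, the edges at $m$ have positive conductance by Lemma~\ref{l:signs}. The conductances within $S$ decrease linearly in $\mu$, and all others are constant.

Suppose that $\mu\le1$ is the first value at which an edge $(i,j)$ has conductance zero. Then $i,j\in S$, and $L^\mu$ is a network. Let $b\le i$ be the smallest neighbor of $j$ in $H(\beta)$, and reduce $L^\mu$ to $[b,m]$. Since $j$ has no neighbor outside this set, $c_{ij}$ stays zero by \eqref{eq:kron}. Both $[b,j]$ and $[i,m]$ are cliques, so each vertex of $[i,j]$ is adjacent to all other vertices of $[b,m]$. By Theorem~\ref{t:dual} and \eqref{eq:Rmu}, Lemma~\ref{l:reduce} applies with $\varepsilon_m=\theta(1/\mu-1)$ and all other $\varepsilon_k=0$. Thus $[b,m]\setminus[i,j]$ has at least twelve elements. They are common neighbors of $i$ and $j$, and also of $i$ and $i+1$. This contradicts narrowness.
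\end{proof}

\begin{example}
Suppose that $\beta_{i+1}-\beta_i\ge1/5$ for all $i$. Then $\Phi_{i,i+7}\ge\sum_{k=1}^6k(7-k)/50>1$, so consecutive alternatives have at most ten common neighbors. Hence \eqref{eq:weights} is optimal, however large $m$ is.
\end{example}

\section{Optimality regions of staircase designs}\label{s:regions}

The \emph{optimality region} of a graph is the set of ordered parameters $\beta$ at which it is the graph of the optimal design. The rest of parameter space is covered by relabeling. We first check that no other staircase graph can compete with $H(\beta)$.

\begin{lemma}\label{l:converse}
If the graph of the optimal design at $\beta$ is a staircase graph, then it equals $H(\beta)$.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=2$ being trivial. Call the graph $H$, and let $S=[a,m-1]$ be the set of neighbors of $m$ in $H$. As $S$ is a clique, the reduction of the optimal network to $[m-1]$ has graph $H-m$. It satisfies $R\le d$ with equality on its edges, so it comes from the optimal design for the first $m-1$ alternatives. Hence $H$ and $H(\beta)$ agree on $[m-1]$, and $\det T_S<0$.

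Apply \eqref{eq:green} with $I=[m-1]$. The weights $P_{mr}$ are positive on $S$ and zero elsewhere. Comparison with \eqref{eq:kriging} for $k\in S$ gives $P_{mr}=K_S(m,r)$ on $S$ and $\gamma_m=\gamma_S(m)$. So $\Phi_{am}<1$ by Lemma~\ref{l:edge}. If $(a-1,m)$ were an edge of $H(\beta)$, then $a-1$ would be adjacent to all of $S$ in $H$. The same two equations would give $R_{m,a-1}=d_{m,a-1}+4K_S(m,a-1)>d_{m,a-1}$, contrary to Theorem~\ref{t:KW}.
\end{proof}

\begin{thm}\label{t:regions}
Let $H$ be a narrow staircase graph on $[m]$, with maximal cliques $[i_1,j_1],\dots,[i_n,j_n]$ from left to right. The optimality region of $H$ is defined by the $2n-1$ inequalities
\[
\Phi_{i_r,j_r}<1\quad(1\le r\le n),\qquad\Phi_{i_{r+1}-1,\,j_r+1}\ge1\quad(1\le r<n).
\]
It has nonempty interior, and on it the optimal weights are given by \eqref{eq:weights}.
\end{thm}

\begin{proof}
The inequalities concern the maximal edges and the minimal non-edges of $H$, so they say that $H(\beta)=H$. By Theorem~\ref{t:main} and Lemma~\ref{l:converse} they define the region.

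We construct an interior point inductively. Suppose that $\beta_1<\dots<\beta_{m-1}$ realize $H-m$ with no $\Phi_{ij}$ equal to one, and let $a$ be the smallest neighbor of $m$ in $H$. For $\beta_m>\beta_{m-1}$, the number $\Phi_{im}$ is strictly decreasing in $i$. For $i<m-1$ it increases continuously from $\Phi_{i,m-1}$ to infinity as $\beta_m$ grows. If $a=m-1$, take $\beta_m$ large. Otherwise $\Phi_{a,m-1}<1$, and we take $\beta_m$ slightly below the value at which $\Phi_{am}=1$.
\end{proof}

All staircase graphs on at most thirteen vertices are narrow. In this range the design problem is therefore completely solved.

\begin{cor}\label{c:thirteen}
Let $m\le13$. For every $\beta$, the locally $D$-optimal design has graph $H(\beta)$ and weights \eqref{eq:weights}. A graph on $m$ vertices occurs as the graph of an optimal design, for some ordering of the strengths, if and only if it is a connected proper interval graph.
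\end{cor}

The case of trees recovers the main theorem of \cite{KRS21}, with $m-2$ inequalities for ordered parameters in place of $\binom{m-1}2$.

\begin{cor}
For any $m$, the optimal design is saturated if and only if $d_{i,i+2}\ge d_{i,i+1}+d_{i+1,i+2}$ for $1\le i\le m-2$. Its graph is then the path $(1,2),\dots,(m-1,m)$.
\end{cor}

\begin{proof}
The graph of a saturated optimal design is a tree. If a vertex $j$ had two neighbors $k,l$ that are both larger or both smaller than $j$, then $R_{kl}=d_{jk}+d_{jl}>d_{kl}$, contrary to Theorem~\ref{t:KW}. So the tree is the stated path. Now apply Theorem~\ref{t:regions} and the identity $d_{i,i+2}-d_{i,i+1}-d_{i+1,i+2}=4(\Phi_{i,i+2}-1)$.
\end{proof}

\section{Explicit solutions for four and for fourteen alternatives}\label{s:explicit}

\subsection{Four alternatives}
The optimal design always uses the pairs $(1,2)$, $(2,3)$ and $(3,4)$. The five regions are as follows.
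\[
\begin{array}{l|l}
\text{region}&\text{further pairs}\\ \hline
\Phi_{13}\ge1,\ \Phi_{24}\ge1&\text{none}\\
\Phi_{13}<1\le\Phi_{24}&(1,3)\\
\Phi_{24}<1\le\Phi_{13}&(2,4)\\
\max(\Phi_{13},\Phi_{24})<1\le\Phi_{14}&(1,3),(2,4)\\
\Phi_{14}<1&(1,3),(2,4),(1,4)
\end{array}
\]
In particular, a four-cycle is never optimal. This is the case left open in \cite[Problem~15]{KRS21}.

\subsection{Fourteen alternatives}
The following example shows that the constants in Theorem~\ref{t:main} and Corollary~\ref{c:thirteen} are sharp.

\begin{prop}\label{p:sharp}
Let $\eta$ be the positive root of $45\eta^2+744\eta-77$, and let $0<s<r$ satisfy $\cosh s=4$ and $\cosh r=4+\eta$. Put
\[
\beta_1=\dots=\beta_6=-r,\qquad\beta_7=-s,\qquad\beta_8=s,\qquad\beta_9=\dots=\beta_{14}=r .
\]
Then the maximal cliques of $H(\beta)$ are $[1,8]$ and $[7,14]$. The graph of the optimal design is $H(\beta)$ without the edge $(7,8)$. It contains the induced cycle $6,7,9,8$, so it is not chordal.
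\end{prop}

\begin{proof}
We have $0.1027<\eta<0.11$. Therefore
\[
\Phi_{1,8}=\Phi_{7,14}=\sqrt{15}\,(\sinh r-\sqrt{15})<1,\qquad\Phi_{6,9}=8\eta+17\eta^2>1,
\]
which determines $H(\beta)$. Let $K=K_{\{7,8\}}$. By \eqref{eq:gram},
\[
2K(x,y)=1+\tfrac1{16}\sinh x\sinh y-(\cosh x-4)(\cosh y-4).
\]
Hence $K(7,8)=1/32$, $K(1,1)=(31+8\eta-15\eta^2)/32$ and $K(1,7)K(1,8)=(31-120\eta-15\eta^2)/1024$. By symmetry and the Sherman--Morrison formula, the conductance $c_{78}$ of $L(\beta)$ satisfies
\[
2c_{78}=2K_{[1,8]}(7,8)-K(7,8)=K(7,8)-\frac{12K(1,7)K(1,8)}{1+6K(1,1)}=\frac{45\eta^2+744\eta-77}{512\,(1+6K(1,1))}=0 .
\]
Now follow the proof of Theorem~\ref{t:main}. The network $L'$ on thirteen alternatives is positive on all its edges. Any edge whose conductance vanishes first along $L^\mu$ has twelve common neighbors, so it can only be $(7,8)$. The conductance of this edge is affine in $\mu$ and vanishes at $\mu=1$. Thus all other edges have positive conductance in $L(\beta)$, and Theorem~\ref{t:dual} applies.
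\end{proof}

The example extends to every $m\ge14$. Append, one at a time, alternatives with $\beta_m\to\infty$. Eventually $S$ consists of the alternatives tied with $m-1$, the vector $p$ is uniform on $S$, and $\theta\to\infty$. So \eqref{eq:path} leaves the signs of all earlier conductances unchanged. Thus \cite[Conjecture~14]{RKS22} holds for all $\beta$ precisely when $m\le13$.

\section{Discussion}\label{s:discussion}

Our results replace numerical optimization by a direct procedure. One sorts a preliminary estimate of the strengths, finds $H(\beta)$ from \eqref{eq:poly}, and evaluates \eqref{eq:weights}. This takes at most $2m-3$ inversions of $3\times3$ matrices. If $H(\beta)$ is narrow, the outcome is optimal. If it is not, the outcome is still optimal whenever the weights come out nonnegative.

For $m\ge14$ we have not determined the optimal design at parameters where \eqref{eq:weights} has negative entries. Even there, Theorem~\ref{t:dual} provides a design with certified efficiency. Let $M^\circ$ be the information matrix formed with the signed weights $w_{ij}(\beta)$. Since $R\le d$, every design $\xi$ satisfies $\operatorname{tr}((M^\circ)^{-1}M(\xi,\beta))\le m-1$. The inequality of arithmetic and geometric means then gives $\det M(\xi,\beta)\le\det M^\circ$. Let $W=\sum_{i<j}w_{ij}(\beta)_+$, and let $\xi^+$ have the weights $w_{ij}(\beta)_+/W$. As $WM(\xi^+,\beta)-M^\circ$ is positive semidefinite,
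\[
\left(\frac{\det M(\xi^+,\beta)}{\max_\xi\det M(\xi,\beta)}\right)^{1/(m-1)}\ge\frac1W\qquad\text{for all }m\text{ and }\beta .
\]

Two questions remain. One is how large $W$ can be. The other is which graphs, besides the connected proper interval graphs, are optimal for $m\ge14$. In Proposition~\ref{p:sharp}, two large groups of tied alternatives make the direct comparison of two neighbors in the ranking unnecessary. A complete solution would have to describe all such gaps.

\end{document}
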